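# Estimation beyond Virtual Samples: The Optimal Exponent for Improving AND/OR Importance Sampling on a Fixed Junction Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The AND/OR sample graph mean estimates the partition function of a graphical model by recombining independent samples into a larger set of virtual samples. In this paper, we determine how many samples can be saved by any other estimator, biased or not, that sees the functions of the model only at the sampled points. Estimators are compared by their worst additive error over the models obtained from a known reference model by scaling down function entries. Fix a junction tree with independence number $\alpha$. We prove that, for every reference model and every proposal that factors over the tree, if some estimator reaches a small enough error with $N$ samples, then the graph mean reaches error $\varepsilon$ with $O(N^{2-1/\alpha+\gamma})$ samples. Here $\varepsilon,\gamma>0$ are arbitrary, and the required error and the constant depend only on them and on the tree. We also prove that the exponent $2-1/\alpha$ cannot be lowered for any tree. The examples come with a spectral estimator that, for $\alpha\ge2$, is accurate before even one virtual sample of positive weight is likely to exist.

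*Key words:* Importance sampling, AND/OR search spaces, junction trees, sample complexity, lower bounds, expander graphs

## 1. Introduction

Importance sampling approximates the weighted counts, or partition function, of a graphical model from samples of a proposal distribution. Gogate and Dechter (2008, 2012) showed that the usual sample mean wastes information. When two samples agree on a separating set of variables, their parts on the two sides can be exchanged to form new *virtual samples*. The AND/OR sample graph mean averages over all the virtual samples available along a pseudo tree, and it has the smallest variance in their family of estimators.

This leaves open how much information remains unused. An estimator does not have to be unbiased, and it does not have to be an average over virtual samples. In this paper, we compare the graph mean with every estimator that receives the same samples and the same function values.

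The comparison is made one model at a time. Since a constant is a perfect estimator for a single model, we require accuracy on all *refinements* of a reference model. These are obtained by scaling down function entries, as happens when evidence or constraints are added. Let $N_{ao}(\varepsilon)$ be the number of samples that the graph mean needs for error $\varepsilon$, measured as a fraction of the weighted counts of the reference model. Let $N_{opt}(\varepsilon)$ be the number needed by the best estimator, which may be tailored to the reference model.

The answer depends on one parameter of the junction tree, its independence number $\alpha$. For all $\varepsilon,\gamma>0$ we find $\delta>0$ and $c$, depending only on $\varepsilon$, $\gamma$ and the tree, such that

$$N_{ao}(\varepsilon)\le c\,N_{opt}(\delta)^{\,2-1/\alpha+\gamma}$$

for every model and proposal that factor over the tree. For every tree, we then show that the exponent $2-1/\alpha$ is attained. Thus no fixed power of the sample size can be saved with one or two clusters. With three clusters, $N$ can be reduced to order $N^{2/3}$ and to no smaller power. On long chains the attainable power tends to $1/2$.

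The following picture explains the saving. Consider a sum $\sum_{y,y'}a(y)B(y,y')b(y')$, where $B$ is supported on the edges of a bounded-degree expander with $K$ vertices. Suppose that $N\gg K$ samples reveal almost all of $B$, but only $N/K$ entries of $a$ and of $b$. A virtual sample needs an edge between two revealed entries, so it appears only when $N$ is about $K^{3/2}$. However, $B$ has few large singular values, whatever its entries are. Only a few averages of $a$ and $b$ matter, and $O(K)$ samples determine them.

The lower bound comes from random parity constraints. These hide whether a refinement has any solution until the sampled tuples connect across the tree. We show that once such connections exist, raising the sample size to a power slightly above $2-1/\alpha$ produces enough virtual samples.

Our results concern samples drawn independently from a fixed proposal, with no further function evaluations. The tree is fixed, while the domain sizes and the number of variables per cluster are arbitrary. The accuracy $\delta$ is at least exponentially small in the number of clusters, and we prove that it has to be.

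Section 2 gives the definitions. Section 3 constructs the examples and Section 4 proves the lower bound. We discuss related work in Section 5 and conclude in Section 6. Three auxiliary lemmas are proved in the appendix.

## 2. Preliminaries and Background

### 2.1. Graphical models and junction trees

All variables have finite domains. A *junction tree* is a tree $\mathcal T$ with $m$ nodes, each node $v$ carrying a set of variables $C_v$ called a cluster. The clusters containing any given variable form a nonempty subtree. The *separator* of an edge $e=\{u,v\}$ is $C_u\cap C_v$.

For a full assignment $\mathbf x$, we write $\mathbf x_v$ and $\mathbf x_e$ for its projections on a cluster and on a separator. For a set $U$ of nodes, $\mathbf x_U$ is the projection on the union of their clusters. An assignment to one cluster is called a *tuple*.

The *independence number* $\alpha$ is the largest number of pairwise nonadjacent nodes of $\mathcal T$. Trees are bipartite, so $m\le2\alpha$.

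**Definition 1 (Model and proposal).** A model on $\mathcal T$ has one non-negative function $F_v$ with scope $C_v$ for each node. Its weighted counts, assumed positive, and its distribution are

$$Z=\sum_{\mathbf x}\prod_vF_v(\mathbf x_v),\qquad P(\mathbf x)=\frac1Z\prod_vF_v(\mathbf x_v).$$

A proposal is a distribution $Q$ that is a product of functions on the clusters and is positive wherever $P$ is.

Under both $P$ and $Q$, the two sides of an edge are independent given its separator (Lauritzen, 1996). Let $U$ be a rooted subtree, and let $e(v)$ be the edge from $v$ to its parent, with an empty separator at the root. Then

$$P(\mathbf x_U)=\prod_{v\in U}P(\mathbf x_v\mid\mathbf x_{e(v)}),\tag{1}$$

and the same holds for $Q$.

### 2.2. The AND/OR sample graph mean

Let $\mathbf x^1,\dots,\mathbf x^N$ be independent samples from $Q$. Let $\#(\cdot)$ count the samples that contain a given partial assignment.

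**Definition 2 (Virtual samples and graph mean).** An assignment $\mathbf x$ is a virtual sample if $\#(\mathbf x_v)>0$ for every $v$. For a virtual sample, put

$$\widehat Q(\mathbf x)=\frac{\prod_v\#(\mathbf x_v)}{N\prod_e\#(\mathbf x_e)},$$

and put $\widehat Q(\mathbf x)=0$ otherwise. The graph mean is

$$\widehat Z_{ao}=\sum_{\mathbf x:\,Q(\mathbf x)>0}\frac{\widehat Q(\mathbf x)}{Q(\mathbf x)}\prod_vF_v(\mathbf x_v).\tag{2}$$

This is the AND/OR sample graph mean of Gogate and Dechter (2012). A pseudo tree becomes a junction tree when each variable is replaced by the cluster consisting of itself and its context. Expanding their value recursion then gives Equation 2.

Conversely, take a rooted junction tree in which each cluster has a variable that its parent lacks, as in all our examples. Listing the new variables of each cluster along a chain gives a pseudo tree. The frequency ratios telescope along each chain, and we again obtain Equation 2.

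We need the following classical property of decomposable contingency tables.

**Lemma 1.** *$\widehat Q(\mathbf x)$ is the conditional probability that $\mathbf x^1=\mathbf x$, given the counts of all tuples. In particular, $\mathrm{Ex}[\widehat Q(\mathbf x)]=Q(\mathbf x)$.*

### 2.3. Comparing estimators

Fix a model, called the *reference model*, and a proposal.

**Definition 3 (Refinement).** A refinement $\varphi$ consists of a function $\varphi_v$ with values in $[0,1]$ on each cluster. The refined model has functions $\varphi_vF_v$ and weighted counts $Z_\varphi=Z\cdot\mathrm{Ex}_P[\prod_v\varphi_v]$, which may be zero.

**Definition 4 (Estimator and error).** An estimator is any rule, possibly randomized, that may depend on the reference model and on $Q$. It receives the $N$ samples and the value of each refined function at each sample, and it outputs a number $\widehat Z$. Its error is

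$$\sup_\varphi\ \mathrm{Ex}\big[|\widehat Z-Z_\varphi|\big]/Z.$$

$N_{opt}(\varepsilon)$ is the least $N\ge1$ at which some estimator has error at most $\varepsilon$. $N_{ao}(\varepsilon)$ is the least $N$ at which the graph mean of the refined model has error at most $\varepsilon$.

Clearly $N_{opt}(\varepsilon)\le N_{ao}(\varepsilon)$. No limit is placed on the time or space used by an estimator.

## 3. Estimation without Virtual Samples

We first build models in which useful virtual samples are rare. We then give an estimator that does not need them. Throughout this section, $\mathcal T$ and $\delta\in(0,1)$ are fixed, and $\zeta=\delta/(4m)$.

### 3.1. The models

For every prime $p\equiv1\pmod 4$, there are arbitrarily large $(p+1)$-regular graphs whose random walk matrix has norm at most $2\sqrt p/(p+1)$ on functions of mean zero (Lubotzky, Phillips, and Sarnak, 1988). Fix a degree $\Delta=p+1$ for which this bound is at most $\zeta^2/2$. Take such a graph, with $K$ vertices.

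Let $I$ be an independent set of $\alpha$ nodes of $\mathcal T$. Each node $v$ has a variable $W_v$ and each edge $e$ has a variable $Y_e$, all taking values among the $K$ vertices. Each $v\in I$ also has a binary variable $E_v$. The cluster $C_v$ consists of $W_v$, the variables $Y_e$ of the incident edges, and $E_v$ if $v\in I$.

Under $Q$, the variables $W_v$ and $Y_e$ form a stationary random walk indexed by the subdivided tree. That is, one variable is uniform, and each further variable is a uniform neighbor of its parent. The bits $E_v$ are independent of each other and of the walk, with $Q(E_v=1)=1/K$.

The reference model is this Bayesian network with the evidence $E_v=1$ for all $v\in I$. Thus $Z=K^{-\alpha}$, and the walk has the same law under $P$ and $Q$.

**Proposition 1.** *Let $\xi=1/(4\alpha^\alpha\Delta^{2m})$ and $N\le\xi K^{2-1/\alpha}$. With probability at least $3/4$, no virtual sample has positive weight.*

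*Proof.* At most $K\Delta^{2m}$ assignments have positive weight. Fix one of them, $\mathbf x$. A sample agrees with $\mathbf x$ on $j\ge1$ specified clusters of $I$ with probability at most $K^{-1-j}$.

If $\mathbf x$ is a virtual sample, then $I$ can be partitioned into $b$ blocks, for some $1\le b\le\alpha$, on which $b$ distinct samples agree with $\mathbf x$. For a given partition, this has probability at most

$$(N/K)^bK^{-\alpha}\le\xi K^{\alpha-1}K^{-\alpha}=\xi/K.$$

There are at most $\alpha^\alpha$ partitions, so the union bound gives $1/4$. □

On this event the graph mean is zero. Changing the pseudo tree does not help, since every solution subtree uses only sampled function entries.

In fact, every non-negative estimator that is unbiased for all refinements outputs zero on this event. Its input under $\varphi\equiv1$ is the same as under the refinement that keeps only the sampled tuples, and that refinement has $Z_\varphi=0$.

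### 3.2. Merging contexts by singular vectors

The AND/OR sample graph merges nodes with equal contexts. Our estimator merges separator values that the neighboring cluster can hardly tell apart. The next lemma implies that a bounded number of groups is enough.

**Lemma 2.** *Let $Y,Y'$ be finite random variables such that $\mathrm{Cov}(f(Y),g(Y'))\le\frac{\zeta^2}{2}\|f\|_2\|g\|_2$ for all $f,g$. Let $|\psi|\le1$. Then the operator*

$$(Ag)(y)=\mathrm{Ex}[\psi(Y,Y')g(Y')\mid Y=y]$$

*from $L^2(Y')$ to $L^2(Y)$ has at most $4/\zeta^4$ singular values larger than $\zeta$.*

Put $k=\lceil4/\zeta^4\rceil$ and $J=1+(2k/\zeta^2+2)^k$.

> **Algorithm 1: Spectral merging**
>
> **Input:** Two batches of $N'=\lceil K\max\{\Delta^m\ln(1/\zeta),\,2J^m/\zeta^2\}\rceil$ samples each, with their function values.
>
> 1. For $u\notin I$, let $\psi_u$ equal $\varphi_u$ on the tuples in the first batch, and zero elsewhere.
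> 2. For each edge $e=\{u,v\}$ with $v\in I$, let $Y'_e$ consist of the variables of $C_u$ other than $Y_e$. Define $(A_eg)(y)=\mathrm{Ex}_P[\psi_u\,g(Y'_e)\mid Y_e=y]$. Let $f_e(y)$ be the vector of its orthonormal left singular functions with singular values above $\zeta$.
> 3. Partition the values of each such $Y_e$ into *cells*. One cell holds the values with $\|f_e(y)\|>\sqrt k/\zeta$. Group the others by the cube containing $f_e(y)$ in a grid of side $\zeta/\sqrt k$.
> 4. For $v\in I$, partition the tuples with $E_v=1$ into *blocks* according to the cells of all incident $Y_e$. On each block, let $\psi_v$ be the average of $\varphi_v$ over the second-batch samples in that block, or zero if there are none.
> 5. **Return** $Z\cdot\mathrm{Ex}_P[\prod_v\psi_v]$, computed by message passing.

**Proposition 2.** *Algorithm 1 has error at most $\delta$.*

*Proof.* We pass from $\varphi$ to $\psi$ in three stages. All functions take values in $[0,1]$. Hence changing one of them by $h$ changes the expectation of the product by at most $\mathrm{Ex}_P|h|$.

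First, replace $\varphi_u$ by $\psi_u$ for $u\notin I$. Each possible tuple of $C_u$ has probability at least $1/(K\Delta^m)$, so the first batch misses it with probability at most $\zeta$. The expected change is at most $\zeta$ per node. From now on, condition on the first batch.

We claim that for $0\le g\le1$, the function $A_eg$ is within $3\zeta$ in $L^1(P)$ of a $[0,1]$-valued function that is constant on cells. The variable $Y_e$ depends on $Y'_e$ only through one step of the walk from $W_u$, so Lemma 2 applies. Thus $f_e$ has at most $k$ coordinates, and there are at most $J$ cells.

By the singular value decomposition, $A_eg$ is within $\zeta$ in $L^2$ of $\langle a,f_e\rangle$ for some vector with $\|a\|\le1$. The latter function varies by at most $\zeta$ on each cube. The remaining cell has probability at most $\zeta^2$ by Markov's inequality, and we use the value zero there. Since $0\le A_eg\le1$, clipping the constants to $[0,1]$ does not increase the distance. This proves the claim.

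Second, for $v\in I$, replace $\varphi_v$ by its block average $\overline\varphi_v$ under $P$, one node at a time. By conditional independence, the change is

$$\mathrm{Ex}_P\Big[(\varphi_v-\overline\varphi_v)\prod_{e\ni v}\mu_e(Y_e)\Big],$$

where $\mu_e$ is the conditional expectation, given $Y_e$, of the product of the current functions beyond $e$. Since $I$ is independent, each neighbor $u$ of $v$ already carries $\psi_u$. Therefore $\mu_e=A_eg$ for some $0\le g\le1$.

Replacing $\mu_e$ by its approximation from the claim costs at most $3\zeta$. After these replacements the product is constant on blocks, and the displayed expectation vanishes. This stage costs at most $3\zeta(m-1)$ in total.

Third, replace $\overline\varphi_v$ by $\psi_v$. A block of $P$-probability $p_b>0$ receives $n_b\sim\mathrm{Bin}(N',p_b/K)$ samples. Given $n_b$, the mean squared error on that block is at most $2/(n_b+1)$. Also $\mathrm{Ex}[1/(n_b+1)]\le K/(N'p_b)$. Summing over at most $J^m$ blocks gives

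$$\mathrm{Ex}\,\|\psi_v-\overline\varphi_v\|_{L^2(P)}^2\le2J^mK/N'\le\zeta^2.$$

The expected change is again at most $\zeta$ per node. The three stages together cost at most $4m\zeta=\delta$. □

Propositions 1 and 2 give our first theorem.

**Theorem 1 (The exponent is attained).** *For every tree $\mathcal T$ and every $\delta\in(0,1)$ there is a constant $c$ with the following property. For arbitrarily large $K$, some model and proposal on $\mathcal T$ satisfy*

$$N_{opt}(\delta)\le cK\qquad\text{and}\qquad N_{ao}(1/2)\ge K^{2-1/\alpha}/c.$$

For fixed $\mathcal T$ and $\delta$, Algorithm 1 uses fewer than $m$ singular value decompositions of matrices with $O(K)$ rows and columns. Its other steps take time polynomial in $K$.

## 4. A Lower Bound for All Estimators

In this section, we show that no model allows a larger exponent. We identify assignments that no estimator can account for with $N$ samples. We then show that the graph mean accounts for nearly all the others with about $N^{2-1/\alpha}$ samples.

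Fix $\eta\in(0,1]$ such that $1/\eta$ is an integer multiple of $\alpha$. Here $\log$ denotes the logarithm to base $N\ge2$. A term $o(1)$ is bounded by a function of $N,m,\eta$ alone that tends to zero as $N\to\infty$.

For an assignment with $P(\mathbf x)>0$, an edge $e$ and a set of nodes $U$, define

$$s_e=-\log Q(\mathbf x_e),\qquad d_e=\log\frac{P(\mathbf x_e)}{Q(\mathbf x_e)},\qquad d_U=\log\frac{P(\mathbf x_U)}{Q(\mathbf x_U)}.$$

The expected number of samples containing $\mathbf x_e$ is $N^{1-s_e}$.

### 4.1. Blocked assignments

**Definition 5 (Blocked assignment).** An assignment $\mathbf x$ is blocked if there are a subtree $U$ and a number $y\in\{0,\eta,2\eta,\dots,1\}$ such that:

- every edge of $U$ has $s_e\ge1+y+\eta$, apart from at most one *exceptional* edge, which has $s_e\ge1-y$;
- $d_U\ge1+(|U|-1)y+\eta$.

**Lemma 3.** *If some estimator has error at most $\delta$ with $N$ samples, then the blocked assignments have $P$-probability at most $c_1\delta+o(1)$, where $c_1=(2m/\eta)^{O(m)}$.*

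*Proof.* **Step 1: Covering by boxes.** Fix $U$, $y$ and the exceptional edge, if there is one. Root $U$ at any node. Call a separator value $z$ of an edge of $U$ *light* if $Q(z)\le N^{-1-y-\eta}$. For the exceptional edge, use the threshold $N^{y-1}$ instead.

By Equation 1, $d_U=\sum_{v\in U}a_v$, where

$$a_v=\log\frac{P(\mathbf x_v\mid\mathbf x_{e(v)})}{Q(\mathbf x_v\mid\mathbf x_{e(v)})}.$$

Take an assignment that is blocked with these choices. Clip each $a_v$ to $[0,m+1]$ and round it down to a multiple $b_v$ of $\eta/(2m)$. Then

$$\sum_{v\in U}b_v\ge1+(|U|-1)y+\eta/2.\tag{3}$$

Given the numbers $b_v$, call a tuple of $C_v$ *allowed* if three conditions hold: it has positive $P$-probability; its values on the incident edges of $U$ are light; and either $b_v=0$ or $a_v\ge b_v$. For every possible value $z$ of the parent separator,

$$Q(\mathbf x_v\text{ is allowed}\mid\mathbf x_{e(v)}=z)\le N^{-b_v}.\tag{4}$$

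The *box* is the set of assignments whose tuples on $U$ are all allowed. The blocked assignments are covered by $(2m/\eta)^{O(m)}$ boxes that satisfy Equation 3. It suffices to show that each has probability at most $2^m\delta+o(1)$.

**Step 2: Two random refinements.** Choose an independent uniform bit $g_e(z)$ for every edge $e$ of $U$ and every separator value $z$. For $\sigma\in\{0,1\}$ and a tuple $t$ of a node $v\in U$, let

$$\ell_v(t)=\sigma\cdot1[v\text{ is the root}]+\sum_{e\ni v,\ e\subseteq U}g_e(t_e)\pmod 2.$$

Let $\varphi_v(t)=1$ if $t$ is allowed and $\ell_v(t)=0$, and let $\varphi_v(t)=0$ otherwise. Outside $U$, let $\varphi_v\equiv1$.

Every assignment has $\sum_v\ell_v(\mathbf x_v)=\sigma$. So $Z_\varphi=0$ when $\sigma=1$. When $\sigma=0$, an assignment in the box survives if all its $|U|-1$ bits are zero. In that case the expectation of $Z_\varphi$ is at least $2^{1-m}P(\text{box})Z$.

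Now fix the samples. Form a graph $H$ whose vertices are the pairs $(v,t)$, where $v\in U$ and $t$ is a sampled allowed tuple of $C_v$. Join $(v,t)$ and $(v',t')$ if $t_e=t'_e$ for an edge $e$ of $U$ incident to both $v$ and $v'$. The case $v=v'$ is included. Call a component *spanning* if it has a vertex at every node of $U$.

Suppose that no component is spanning. For each component with a vertex at the root, choose a node $w$ that it misses. For each edge $e$ on the path from the root to $w$, flip all the bits $g_e(z)$ used by that component. Different components use disjoint bits.

The root meets one edge of the path, and every node other than the root and $w$ meets zero or two. So, on the vertices of $H$, these flips have exactly the effect of changing $\sigma$. They also preserve the distribution of the bits. Hence the input of the estimator has the same law for both values of $\sigma$.

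Let $p_{sp}$ be the probability that $H$ has a spanning component. We may clip the output of the estimator to $[0,Z]$. Its expectations under the two values of $\sigma$ then differ by at most $p_{sp}Z$, and so

$$2^{1-m}P(\text{box})\le2\delta+p_{sp}.$$

It remains to prove that $p_{sp}=o(1)$.

**Step 3: Collisions form small components.** Say that two samples *collide* at an edge of $U$ if they have the same light value there. We claim that, with probability $1-o(1)$, every component of the collision graph has at most $L=O(N^y\ln N)$ samples.

Group the samples into *classes* by collisions at the exceptional edge. A sample with no such collision forms a class by itself. The number of other samples in the class of a given sample is dominated by a binomial variable of mean $N^y$. For large $N$, it exceeds $N^y\ln N$ with probability at most $(\mathrm e/\ln N)^{\ln N}$. By a union bound, all classes have size $O(N^y\ln N)$ with probability $1-o(1)$.

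Let $h=2/\eta$, and suppose that a component has more than $h$ classes. Then some $h+1$ classes are joined into a tree by $h$ ordinary collisions. Connect the endpoints of these collisions inside each class. This gives a tree on distinct samples, with $h$ ordinary collisions and fewer than $h$ exceptional ones.

The number of shapes and edge labels of such a tree depends only on $m$ and $\eta$. Remove leaves one at a time to bound the expected number of copies. Each ordinary collision contributes a factor at most $N\cdot N^{-1-y-\eta}$, and each exceptional one a factor at most $N\cdot N^{y-1}$. The expectation is therefore $O(N^{1-h\eta})=O(1/N)$. This proves the claim.

**Step 4: Spanning components are unlikely.** Suppose that a spanning component exists, and let sample $k$ supply one of its vertices at the root $v_1$. We order the nodes of $U$ as follows. Given $v_1,\dots,v_{i-1}$, follow a path in $H$ from the chosen vertex until it first reaches a different node, and call that node $v_i$. Each $v_i$ is a child of an earlier node.

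Let $J_i$ be the set of samples connected to sample $k$ by collisions at edges incident to $v_1,\dots,v_{i-1}$, including sample $k$ itself. The path shows that some sample in $J_i$ has an allowed tuple at $v_i$.

Now fix $k$ and an order in which parents precede children. Reveal all the samples cluster by cluster in this order. The set $J_i$ is known before the cluster of $v_i$ is revealed. By conditional independence and Equation 4, the event

$$|J_i|\le L\quad\text{and some sample in }J_i\text{ has an allowed tuple at }v_i$$

has conditional probability at most $LN^{-b_{v_i}}$. Sample $k$ has an allowed tuple at the root with probability at most $N^{-b_{v_1}}$. Summing over $k$ and the orders, and using Equation 3, we obtain

$$p_{sp}\le o(1)+m!\,N\,L^{|U|-1}N^{-\sum_vb_v}\le o(1)+O\big(N^{-\eta/2}(\ln N)^m\big)=o(1).\qquad\square$$

### 4.2. A sufficient sample size for the graph mean

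The next lemma is a second moment bound. For a set $S$ of subtrees, $\mathbf x_S$ denotes the projection on all their clusters.

**Lemma 4.** *Partition $\mathcal T$ into subtrees, called pieces, and let $0<\kappa<1$. Let $\mathcal A$ be a set of assignments of positive $P$-probability, each of which satisfies:*

*(a) $M\,Q(\mathbf x_e)\ge1/\kappa$ for every edge $e$ between two pieces;*

*(b) $P(\mathbf x_S)\le\kappa\prod_{B\in S}\big(M\,Q(\mathbf x_B)\big)$ for every nonempty set $S$ of pieces.*

*Let $\widehat Q$ be computed from $M$ samples, and let $0\le f\le1$. Then*

$$\mathrm{Ex}\,\bigg|\sum_{\mathbf x\in\mathcal A}P(\mathbf x)f(\mathbf x)\Big(\frac{\widehat Q(\mathbf x)}{Q(\mathbf x)}-1\Big)\bigg|\le4m\kappa+\sqrt{(3^m+8m)\kappa}.$$

### 4.3. The role of the independence number

**Definition 6 (Regular assignment).** An assignment with $P(\mathbf x)>0$ is regular if it is not blocked and satisfies:

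1. $d_e\ge-\eta$ for every edge $e$;
2. $d_A\le d_{A'}+\eta$ for all node sets $A\subseteq A'$;
3. $P(\mathbf x_A\mid\mathbf x_{A'})\le N^\eta P(\mathbf x_A\mid\mathbf x_e)$ whenever the node sets $A$ and $A'$ lie on opposite sides of an edge $e$.

Each of the three ratios

$$\frac{Q(\mathbf x_e)}{P(\mathbf x_e)},\qquad\frac{Q(\mathbf x_{A'}\mid\mathbf x_A)}{P(\mathbf x_{A'}\mid\mathbf x_A)},\qquad\frac{P(\mathbf x_A\mid\mathbf x_{A'})}{P(\mathbf x_A\mid\mathbf x_e)}$$

has $P$-expectation at most one. For the last ratio, this uses $P(\mathbf x_A\mid\mathbf x_e)=P(\mathbf x_A\mid\mathbf x_e,\mathbf x_{A'})$. By Markov's inequality, conditions 1–3 fail with total probability $o(1)$.

Put

$$\theta=1/\alpha,\qquad r=2-\theta,\qquad\tau=\min\{1+\theta,\ r\}.$$

Given a regular assignment, deleting the edges with $s_e\le1+\eta$ splits $\mathcal T$ into *regions*. Deleting the edges with $s_e\le\tau+\eta$ splits it further into *pieces*. For a nonempty set $S$ of pieces, let

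$$\Phi(S)=\log P(\mathbf x_S)-\sum_{B\in S}\log Q(\mathbf x_B).$$

**Lemma 5.** *Every regular assignment satisfies $\Phi(S)\le(r+5\eta)|S|$ for every nonempty set $S$ of its pieces.*

*Proof.* Root $\mathcal T$. We always order disjoint subtrees by the depth of their top nodes. Each subtree after the first is then separated from all earlier ones by the edge above it. We bound $\Phi$ in two special cases and then combine them.

*Pieces in one region.* A region $R$ has $d_R\le1+\eta$, since otherwise $\mathbf x$ would be blocked with $y=0$. By condition 2, $d_A\le1+2\eta$ for every $A\subseteq R$.

Let $S'$ be a set of pieces of $R$. Each piece $B$ after the first has $Q$-probability at most $Q(\mathbf x_B)/Q(\mathbf x_e)$ given the earlier pieces, where $e$ is the edge above $B$. Since $s_e\le\tau+\eta$,

$$\Phi(S')\le1+2\eta+(|S'|-1)(\tau+\eta).\tag{5}$$

*Two adjacent pieces.* Let the pieces $B$ and $B'$ be joined by the edge $e$, and let $U=B\cup B'$. Conditional independence gives

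$$\Phi(\{B,B'\})=d_U+s_e=d_B+d_{B'}-d_e+s_e.\tag{6}$$

Let $y$ be the least multiple of $\eta$ that is at least $\max\{0,1-s_e\}$. Suppose that every other edge $e'$ of $U$ has $s_{e'}\ge1+y+\eta$. Taking $e$ as the exceptional edge in Definition 5, we get $d_U\le1+(|U|-1)y+\eta$. Hence

$$\Phi(\{B,B'\})\le1+\max\{1,s_e\}+(|U|-2)y+2\eta.\tag{7}$$

In particular, Equation 7 always holds when $|U|=2$.

We claim that if $B$ and $B'$ lie in different regions and $|U|\le\alpha+1$, then

$$\Phi(\{B,B'\})\le3-\theta+5\eta.\tag{8}$$

If $s_e\le1-\theta$, this follows from Equation 6, condition 1 and $d_B,d_{B'}\le1+2\eta$. Otherwise $y\le\theta$. If $U$ has any other edge $e'$, then $\alpha\ge2$ and $\tau=1+\theta$, so $s_{e'}>1+y+\eta$. Thus Equation 7 applies. It gives the claim, because $s_e\le1+\eta$ and $(|U|-2)y\le(\alpha-1)\theta=1-\theta$.

*The general case.* Let $S$ have $j$ pieces, lying in $q$ regions, and put $p=j-q$. Call a piece of $S$ *solitary* if its region contains no other piece of $S$. At least $j-2p$ pieces are solitary.

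Adjacency makes the solitary pieces into a forest. Its independence number is at most $\alpha$, since pairwise nonadjacent pieces contain pairwise nonadjacent nodes. By König's theorem, the forest has a matching of size

$$t=\max\{0,\ j-2p-\alpha\}.$$

If $t>0$, then $j\ge\alpha+1$. Each matched pair then has at most $m-(j-2)\le\alpha+1$ nodes, so Equation 8 applies to it.

Divide $S$ into $q-t$ groups, one for each matched pair and one for each remaining region that meets $S$. Each group lies in its own subtree, which is a region or a union of two adjacent regions. For a group $G$ after the first, the edge $e$ above that subtree has $s_e\le1+\eta$. Conditions 3 and 1 give

$$P(\mathbf x_G\mid\text{earlier groups})\le N^\eta\,\frac{P(\mathbf x_G)}{P(\mathbf x_e)}\le N^{1+3\eta}P(\mathbf x_G).$$

Combining this with Equations 5 and 8, we obtain

$$\begin{aligned}\Phi(S)&\le(q-2t)(1+2\eta)+p(\tau+\eta)+t(3-\theta+5\eta)+(q-t-1)(1+3\eta)\\&\le2j-1-p(1-\theta)-t\theta+5j\eta.\end{aligned}$$

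This is at most $(r+5\eta)j$ provided that

$$j-\alpha\le p(\alpha-1)+t.\tag{9}$$

By the choice of $t$, Equation 9 holds if $p=0$ or $\alpha\ge3$. If $\alpha=1$, then pieces and regions coincide, so $p=0$. If $\alpha=2$ and $p\ge1$, then $j\le4$, and Equation 9 holds unless $j=4$ and $p=1$.

In this last case, $\mathcal T$ is a path of four single-node pieces. Exactly one of its edges has $s_e>1+\eta$, and that edge has $s_e\le3/2+\eta$. By conditional independence, $\Phi(S)$ is the sum of $\Phi$ over the two end pairs, plus $s_e-d_e$ for the middle edge. Applying Equation 7 to the end pairs gives

$$\Phi(S)\le2+\sum_e\max\{1,s_e\}+5\eta\le\tfrac{11}2+8\eta\le4(r+5\eta).\qquad\square$$

We can now prove the main theorem.

**Theorem 2 (Limit on all estimators).** *Let $\mathcal T$ be a tree with $m$ nodes and independence number $\alpha$, and let $\varepsilon,\gamma\in(0,1)$. There are $\delta=\varepsilon(\gamma/2m)^{O(m)}$ and $c=c(\mathcal T,\varepsilon,\gamma)$ such that every model and proposal on $\mathcal T$ satisfy*

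$$N_{ao}(\varepsilon)\le c\,N_{opt}(\delta)^{\,2-1/\alpha+\gamma}.$$

*The constants do not depend on the clusters, the domains, the functions or the proposal.*

*Proof.* Take $\eta=1/(\alpha\lceil6/\gamma\rceil)$ and $\delta=\varepsilon/(4c_1)$. Let $N=\max\{N_{opt}(\delta),N_0\}$, where $N_0$ is chosen below. An estimator can ignore extra samples, so Lemma 3 applies at this $N$. The assignments that are not regular therefore have probability at most $\varepsilon/4+o(1)$.

Run the graph mean with $M=\lceil N^{r+6\eta}\rceil$ samples. For a refinement $\varphi$, put $f=\prod_v\varphi_v$. Then

$$\frac{\widehat Z_{ao}-Z_\varphi}{Z}=\sum_{\mathbf x:\,P(\mathbf x)>0}P(\mathbf x)f(\mathbf x)\Big(\frac{\widehat Q(\mathbf x)}{Q(\mathbf x)}-1\Big).$$

By Lemma 1, the assignments that are not regular contribute at most $\varepsilon/2+o(1)$ to the expected absolute value.

Sort the regular assignments into at most $2^{m-1}$ sets according to their partition into pieces. Each set satisfies the hypotheses of Lemma 4 with $\kappa=N^{-\eta}$. Condition (a) holds because an edge between pieces has $s_e\le r+\eta$. Condition (b) follows from Lemma 5. So the regular assignments contribute $o(1)$.

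These bounds are uniform over models, proposals and refinements. We can therefore choose $N_0=N_0(\mathcal T,\varepsilon,\gamma)$ so that the error is at most $\varepsilon$. Finally, $M\le2N_0^3\,N_{opt}(\delta)^{r+\gamma}$. □

In summary, Theorems 1 and 2 identify $2-1/\alpha$ as the infimum of the exponents for which a bound of this form holds on $\mathcal T$. It equals $2-1/\lceil m/2\rceil$ for a chain of $m$ clusters, and $2-1/(m-1)$ for a star with $m\ge2$ clusters.

### 4.4. Remarks on accuracy

Theorem 2 asks the competing estimator to be much more accurate than the graph mean. This cannot be avoided by enlarging $c$.

**Proposition 3.** *There is an absolute constant $a>0$ such that the following holds for every tree with sufficiently many nodes $m$. For every integer $K\ge2$, some model and proposal on the tree satisfy $N_{ao}(1/2)>K^m/8$ and $N_{opt}(2^{1-am})\le c_mK^{m/3}$.*

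*Proof.* Give each node a bit $E_v$ with $Q(E_v=1)=1/K$. Give each edge a uniform variable $Y_e$ with $mK^{2m}$ values. All these variables are independent. The cluster $C_v$ contains $E_v$ and the incident $Y_e$. The reference model is $Q$ with the evidence $E_v=1$ for all $v$.

With at most $K^m/8$ samples, there is probability at least $3/4$ that no two samples agree on a separator and no sample satisfies all the evidence. The graph mean is then zero.

For $2^{-m}\le\beta\le1/3$, the product of $m$ bits can be approximated within $\beta$ on $\{0,1\}^m$ by a multilinear polynomial of degree $O(\sqrt{m\ln(1/\beta)})$ (Buhrman, Cleve, de Wolf, and Zalka, 1999). For small $a$ and $\beta=2^{-am}$, this gives a polynomial $\pi$ of degree at most $m/3$. By multilinearity, the approximation holds on all of $[0,1]^m$.

Average $Z\cdot\pi\big((KE_v\varphi_v)_v\big)$ over the samples. Given the variables $Y_e$, its expectation is $Z\cdot\pi\big((\varphi_v)_v\big)$, with each $\varphi_v$ evaluated at $E_v=1$. The bias is thus at most $\beta Z$. Each monomial has second moment at most $K^{m/3}$, so $c_mK^{m/3}$ samples make the standard deviation at most $\beta Z$. □

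Thus, at $\varepsilon=1/2$, any version of Theorem 2 with an exponent below 3 needs $\delta<2^{1-am}$.

## 5. Discussion and Related work

### 5.1. Optimality results for importance sampling

Chatterjee and Diaconis (2018) determine the sample size of ordinary importance sampling when the log density ratio is concentrated. We follow them in using the expected absolute error. Block and Shetty (2026) give upper and lower bounds for general partition function estimators that observe an unnormalized density ratio. These works do not use a factorization, which in our terms is the case of one cluster. Theorem 1 shows that a polynomial gap appears as soon as there are three clusters.

Kuntz, Crucinio, and Johansen (2022) prove that the product-form estimator has the least variance among unbiased estimators that use only the product structure of the sampling distribution. Theorem 2 is a comparison with a wider class. It allows bias, full knowledge of the proposal and of the reference model, and any junction tree. We know of no earlier result that determines the exponent in this comparison.

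### 5.2. Other recombination and merging schemes

Cross-match estimates (Kong, Liu, and Wong, 1997) and tensor Monte Carlo (Aitchison, 2019) also recombine samples. They may evaluate a function at tuples that were never sampled. Abstraction sampling (Broka, Dechter, Ihler, and Kask, 2018) groups similar nodes, as Algorithm 1 does, but uses the groups to direct the sampling. Both kinds of scheme can therefore fall outside Definition 4. For a fixed tree and small enough error, Theorem 2 shows that a change of this kind is necessary to save a larger power of the sample size.

### 5.3. Sources of the techniques

The parity construction in Lemma 3 adapts the secret sharing scheme of Benaloh and Rudich for undirected connectivity (see Beimel, 2011). We use it within Le Cam's method of two priors. Condition (b) of Lemma 4 resembles the second moment condition for the appearance of a subgraph in a random graph (Bollobás, 1981).

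The proof of Lemma 2 uses the tensoring argument from work on local and global correlation (Arora et al., 2008; Barak, Raghavendra, and Steurer, 2011), and we do not claim that lemma as new. Replacing a function by block averages follows the weak regularity method of Frieze and Kannan (1999).

## 6. Conclusion

We compared the AND/OR sample graph mean with all estimators that use the same samples and function values, measuring additive error over the refinements of a reference model. On a fixed junction tree and at small enough error, the largest possible gap has exponent $2-1/\alpha$. The bound holds for every model and proposal on the tree, and expander-based models attain it for every tree. In those models, the saving comes from merging distinct contexts and accepting a small bias. The constants are large, and we make no claim about performance on practical benchmarks.

**Future work:** It is open whether the term $\gamma$ can be removed from Theorem 2. A second problem is to find a formula for $N_{opt}$ on an individual model, together with one efficient estimator that attains it. A third is to determine the corresponding exponent when the proposal may adapt to the function values already observed.

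## A. Proofs

*Proof of Lemma 1.* We use induction on $m$. For one cluster, the claim follows from the exchangeability of the samples.

Otherwise, let $v$ be a leaf with edge $e$, and let $\mathbf X'$ denote the samples restricted to the other clusters. Condition on $\mathbf X'$ and on the counts at $v$. The tuples at $v$ are then exchangeable among the samples that share a separator value. So if $\mathbf x^1_e=\mathbf x_e$, the conditional probability that $\mathbf x^1_v=\mathbf x_v$ is $\#(\mathbf x_v)/\#(\mathbf x_e)$.

The law of the counts at $v$ given $\mathbf X'$ depends only on the separator counts, which are determined by the counts at the other clusters. Given those counts, the counts at $v$ are therefore independent of $\mathbf X'$. Multiplying the ratio above by the formula for the smaller tree proves the claim. □

*Proof of Lemma 2.* Suppose that $n\ge1$ singular values exceed $\zeta$. Collect their orthonormal left and right singular functions into vectors $f(Y),g(Y')\in\mathbb R^n$. Then $\mathrm{Ex}\|f\|^2=\mathrm{Ex}\|g\|^2=n$, and

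$$\zeta n<\mathrm{Ex}[\psi\langle f,g\rangle]\le\mathrm{Ex}|\langle f,g\rangle|.$$

Put $F=f\otimes f/\|f\|$ and $G=g\otimes g/\|g\|$, with value zero where the denominator vanishes. By the Cauchy–Schwarz inequality,

$$\zeta^2n^2<\mathrm{Ex}\langle F,G\rangle\cdot\mathrm{Ex}\big[\|f\|\|g\|\big]\le n\,\mathrm{Ex}\langle F,G\rangle.$$

We have $\mathrm{Ex}\|F\|^2=\mathrm{Ex}\|G\|^2=n$. Summing the covariance bound over the coordinates gives

$$\mathrm{Ex}\langle F,G\rangle\le\langle\mathrm{Ex}F,\mathrm{Ex}G\rangle+\zeta^2n/2.$$

If $f'$ is an independent copy of $f$, orthonormality gives

$$\|\mathrm{Ex}F\|^2\le\mathrm{Ex}|\langle f,f'\rangle|\le\big(\mathrm{Ex}\langle f,f'\rangle^2\big)^{1/2}=\sqrt n.$$

The same holds for $G$. Hence $\zeta^2n/2<\sqrt n$, which gives $n<4/\zeta^4$. □

*Proof of Lemma 4.* Contracting each piece gives a junction tree whose counts determine the original counts. By Lemma 1, the original $\widehat Q$ is a conditional expectation of the $\widehat Q$ of the contracted tree. By Jensen's inequality, it suffices to treat the contracted tree. We may therefore assume that every piece is a single node.

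Root the tree, and give the empty separator at the root count $M$ and probability one. For $\mathbf x\in\mathcal A$, define

$$\rho_v(\mathbf x)=\frac{\#(\mathbf x_v)}{\#(\mathbf x_{e(v)})\,Q(\mathbf x_v\mid\mathbf x_{e(v)})}$$

if $\#(\mathbf x_{e(v)})\ge MQ(\mathbf x_{e(v)})/2$, and $\rho_v(\mathbf x)=0$ otherwise. Let $\rho=\prod_v\rho_v$. Then $\rho\le\widehat Q/Q$, with equality unless some separator count is below its threshold.

By Lemma 1, $\mathrm{Ex}[\widehat Q(\mathbf x)/Q(\mathbf x)-\rho(\mathbf x)]$ is the probability of such a low count given $\mathbf x^1=\mathbf x$. This conditioning stochastically increases each of these counts. Chebyshev's inequality and condition (a) bound the probability by $4m\kappa$.

Reveal the clusters from the root downward. Given the earlier clusters, the counts at $v$ are independent multinomial vectors, one for each separator value. Distinct entries have non-positive covariance. The binomial second moment therefore gives

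$$\mathrm{Ex}[\rho_v(\mathbf x)\rho_v(\mathbf x')\mid\text{earlier clusters}]\le1+\frac{2\cdot1[\mathbf x_v=\mathbf x'_v]}{MQ(\mathbf x_v)}.$$

Let $V=\sum_{\mathcal A}Pf\rho$ and $\mu=\sum_{\mathcal A}Pf\le1$. Multiply the last bound over $v$, expand the product, and use condition (b). This gives

$$\mathrm{Ex}[V^2]\le\mu^2+\sum_{S\ne\emptyset}2^{|S|}\sum_{\mathbf x\in\mathcal A}P(\mathbf x)\frac{P(\mathbf x_S)}{\prod_{v\in S}\big(MQ(\mathbf x_v)\big)}\le\mu^2+3^m\kappa.$$

Since $\mathrm{Ex}[V]\ge\mu-4m\kappa$, it follows that $\mathrm{Ex}[(V-\mu)^2]\le(3^m+8m)\kappa$. Replacing $\rho$ by $\widehat Q/Q$ adds at most $4m\kappa$ to the expected absolute error. □
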